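# Sharp Sample Complexity of the Deterministic Sparse Fourier Transform for Continuous Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A band-limited signal with $k$ tones is determined by $2k$ exact samples, whereas noise-tolerant algorithms use more samples as the band limit $F$ grows. We determine the rate at which a deterministic algorithm can trade noise for samples. Let $N=F/\eta$ for frequencies on a grid with gap $\eta$, or $N=FT$ for arbitrary real frequencies observed on $[0,T]$. Allow an error of $A$ times the noise bound, and put $L=\log N/\log A$. When $L$ and $\log A$ are polynomially large in $k$, the optimal number of samples is $(1+o(1))(2k-1)L$ for nonadaptive algorithms and $(1+o(1))kL$ for adaptive ones. Two rounds of adaptivity suffice. The main tool is a Turán–Nazarov inequality for finite sets, with an asymptotically optimal number of points.

## 1. Introduction

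The sparse Fourier transform recovers a signal with few frequencies from few time samples. Randomized algorithms have been studied for discrete signals (Hassanieh et al., 2012) and for continuous signals (Price & Song, 2015; Chen et al., 2016; Cai et al., 2026; Zhang, 2026). Deterministic algorithms were given by Iwen (2010) and Li & Nakos (2020). For continuous on-grid signals with pointwise bounded noise, Li, Song & Xie (2025) use $O(k^2\log k\log^2(F/\eta))$ samples.

In that last algorithm a high signal-to-noise ratio is a cost, since it adds iterations. Yet it should also be a resource. Without noise, Prony's method needs only $2k$ samples. At the other extreme, restricted isometries give constant noise amplification on the grid with $O(k\log^2k\log(F/\eta))$ samples (Haviv & Regev, 2016). This suggests the following question.

> *How many time samples does a deterministic algorithm need at a given noise level, and does it help to choose them adaptively?*

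### 1.1. Problem Formulation

**Definition 1.1** (Signal and noise). A *$k$-sparse signal* is a sum $x^*(t)=\sum_j v_je^{2\pi\mathbf i f_jt}$ of at most $k$ terms, with $v_j\in\mathbb C$ and $f_j\in[-F,F]$. A sample at $t\in[0,T]$ returns $x^*(t)+g(t)$. The complex noise $g$ is arbitrary subject to $|g(t)|\le\nu$, and $\nu$ is known. We consider two models.

- *On the grid:* $f_j\in\eta\mathbb Z$, $T\ge1/\eta$, and $N:=F/\eta$.
- *Off the grid:* the $f_j$ are arbitrary reals, with no gap assumption, and $N:=FT$.

The $(C,\xi)$-noise condition of Li, Song & Xie (2025) supplies such a pointwise bound $\nu$.

**Definition 1.2** (Sample complexity). An algorithm has *amplification $A$* if its output $y$ satisfies $\max_{[0,T]}|y-x^*|\le A\nu$. Let $m_{\rm na}$ and $m_{\rm ad}$ be the least worst-case numbers of samples for deterministic nonadaptive and adaptive algorithms. Let $m_{\rm rand}$ be the same quantity for randomized adaptive algorithms with success probability $2/3$.

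### 1.2. Our Result

**Theorem 1.3** (Main result, informal version of Theorem 3.5). *Let $L:=\log N/\log A$. As $A,L\to\infty$, in both models,*
$$m_{\rm na}=(1+o(1))(2k-1)L,\qquad m_{\rm ad}=(1+o(1))kL.$$

For comparison, we show that on the grid $m_{\rm rand}/L$ lies asymptotically between $k/2$ and $\lceil k/2\rceil$. Thus, for even $k$, giving up randomness costs a factor of $2$, and also giving up adaptivity raises this to $4-2/k$.

On the grid, Parseval's identity turns our guarantee into an $\ell_2$ error of $A\nu$ on the amplitudes. If all amplitudes are at least $3A\nu$, thresholding finds the frequencies exactly. Our lower bounds apply to that task too.

The theorem concerns samples only. The sample times come from a probabilistic existence proof, and no running time is claimed.

## 2. Preliminaries

Section 2.1 fixes notation. Section 2.2 states two classical tools.

### 2.1. Notations

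Write $e(t):=e^{2\pi\mathbf it}$. Logarithms are natural, and $C$ denotes a large absolute constant that may vary between statements. We rescale so that $\nu=1$, and so that $\eta=1$ on the grid and $T=1$ off it. Frequencies then lie in $[-N,N]$.

An *$s$-term sum* is $x(t)=\sum_{a\in I}c_ae(f_at)$ with $|I|\le s$ and real $f_a$. For $J\subseteq I$, $x_J$ is the corresponding partial sum. Put $\|x\|:=\max_{[0,1]}|x|$.

A finite set $S\subset[0,1]$ is *$B$-norming* for a class of sums if $\|x\|\le B\max_S|x|$ throughout the class. A signal is *consistent* if it is within $1$ of every sample taken.

For an accuracy parameter $\gamma$, the regime we study is
$$\min\{L,\log A\}\ge(k/\gamma)^C.\tag{1}$$
Under (1), any fixed polynomial in $k/\gamma$ satisfies
$$\operatorname{poly}(k/\gamma)\log\log A\le\gamma\log A,\qquad \operatorname{poly}(k/\gamma)(L+\log A)\le\frac{\gamma^2}{2k}\log N.$$
In proofs we assume $\gamma\le1/100$ and allow factors $1+O(\gamma)$. Rescaling $\gamma$ only changes $C$.

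### 2.2. Classical Tools

**Fact 2.1** (Dirichlet). *For reals $t_1,\dots,t_m$ and an integer $M\ge1$, some integer $1\le h\le M^m$ has $\operatorname{dist}(ht_j,\mathbb Z)\le1/M$ for all $j$.*

**Fact 2.2** (Turán–Nazarov inequality; Nazarov, 1993). *There is an absolute constant $c_0$ such that every $s$-term sum $x$ and every $E\subseteq[0,1]$ of positive measure satisfy $\|x\|\le(c_0/|E|)^{s-1}\sup_E|x|$.*

## 3. Technical Overview

Section 3.1 describes what existing methods give. Section 3.2 presents the new ingredients and derives the main theorem.

### 3.1. Summary of previous works

The exponent $2k-1$ is familiar from super-resolution (Donoho, 1992; Demanet & Nguyen, 2015). There, the observation window is short and a high-order finite difference is hard to see. Our lower bounds use the same signal. A related factor of two appears in blind multiband sampling (Mishali & Eldar, 2009).

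Friedland & Yomdin (2013) extended Fact 2.2 to finite sets, but their sets need $\Omega(N)$ points. A direct union bound with Fact 2.2 gives a leading term of order $s^2L$. Indeed, there are about $N^{s-1}$ frequency patterns, and a random sample misses a given sum with probability up to about $A^{-1/(s-1)}$.

Nazarov's proof removes one term at a time by differentiation and controls each logarithmic derivative. Our proof builds on that scheme.

### 3.2. Our techniques

#### 3.2.1. Lower bounds

**Lemma 3.1.** *In both models, for $A\ge1$,*
$$m_{\rm na}\ge\frac{(2k-1)\log(N/(2k-1))}{\log A+3(2k-1)},\qquad m_{\rm ad}\ge\frac{k\log(N/k)}{\log A+3k}.$$

*Proof.* Let $p\in\{2k-1,k\}$ and $M:=\lceil2\pi(3A)^{1/p}\rceil\le20A^{1/p}$. It suffices to show that $m$ samples fail whenever $pM^m\le N$.

Given times $t_1,\dots,t_m$, take $h$ from Fact 2.1 and put
$$d(t):=3A(1-e(ht))^p.$$
This sum has $p+1$ integer frequencies in $[0,N]$. It satisfies $|d(t_j)|\le1$ and $\|d\|>2A$. The function $g:=d/\max\{1,|d|\}$ is admissible noise and equals $d$ at every $t_j$.

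For a nonadaptive algorithm take $p=2k-1$ and write $d=x-x'$ with $x,x'$ both $k$-sparse. For an adaptive algorithm take $p=k$, let the $t_j$ be its queries on the noiseless constant $x\equiv3A$, and put $x':=x-d$. The constant term cancels, so $x'$ is $k$-sparse.

In either case $x$ and $x'+g$ produce the same transcript. No output is within $A$ of both $x$ and $x'$. $\square$

#### 3.2.2. A Turán–Nazarov inequality for finite sets

The two losses in the direct union bound cannot both be large. Suppose that the frequency differences have $r$ degrees of freedom, once their short integer relations are taken into account. Then there are only about $N^r$ such patterns. Moreover, a random time moves the phases in $r$ independent directions, and a suitable directional derivative removes $r$ terms at once.

Each removed term therefore costs one factor of $N$, whatever $r$ is. Appendix A turns this into the following theorem.

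**Theorem 3.2** (Discrete Turán–Nazarov inequality). *Let $s\ge2$ and $B\ge10$. Let $\mathcal K\subset\mathbb R$ be such that $\mathcal K-\mathcal K$ is covered by $U\ge1$ unit intervals. Suppose that*
$$m\big(\log B-Cs\log(s\log B)\big)\ge(s-1)\log U+Cs^4\log B.$$
*Then, with probability at least $0.99$, $m$ independent uniform points of $[0,1]$ are $B$-norming for all $s$-term sums with frequencies in $\mathcal K$.*

**Corollary 3.3.** *If $\log B\ge(s/\gamma)^C$, it suffices that $m\ge(1+\gamma)(s-1)\log U/\log B+Cs^4$.*

#### 3.2.3. Localizing the remaining ambiguity

With about $kL$ samples, several distant signals can remain consistent. However, their differences are confined to a small part of the spectrum.

To prove this, we remove terms from many differences $y_i-y_0$ simultaneously. The frequencies of $y_0$ are shared, so their cost is amortized, and each difference behaves like a sum of $k+1$ terms. Appendix B gives the proof.

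**Lemma 3.4** (Localization). *Assume (1) and let $H:=A^{1-\gamma}$. There is a set $S_1$ of $\lceil(1+6\gamma)kL\rceil$ times with the following property. For every $k$-sparse $y_0$, there is a set $\mathcal L\subset\mathbb R$ such that:*

- *$\mathcal L$ is covered by at most $N^{\gamma^2/k}$ unit intervals.*
- *If $y$ is $k$-sparse and $|y-y_0|\le2$ on $S_1$, then $\|y-y_0-u\|\le2H$ for some $2k$-term sum $u$ with frequencies in $\mathcal L$.*

#### 3.2.4. Main theorem

**Theorem 3.5** (Main result, formal version of Theorem 1.3). *Let $k\ge1$ and $0<\gamma\le1/2$, and assume (1). In both models,*
$$1-\gamma\le\frac{m_{\rm na}}{(2k-1)L}\le1+\gamma,\qquad 1-\gamma\le\frac{m_{\rm ad}}{kL}\le1+\gamma.$$
*The adaptive upper bound uses two rounds of samples.*

*Proof.* The lower bounds follow from Lemma 3.1. Both algorithms output any consistent $k$-sparse signal $y$, chosen on the grid in the on-grid model.

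**Proof of the nonadaptive bound.** Apply Corollary 3.3 with $s=2k$, $B=A/2$ and $U\le5N$, and fix a norming set. On it $|y-x^*|\le2$, so $\|y-x^*\|\le A$.

**Proof of the adaptive bound.** The algorithm is as follows.

1. Sample on $S_1$. Choose a consistent $y_0$, and take its set $\mathcal L$ from Lemma 3.4.
2. Sample on a set $S_2$ that is $A^{\gamma/2}$-norming for $4k$-term sums with frequencies in $\mathcal L$.

The set $\mathcal L-\mathcal L$ is covered by $2N^{2\gamma^2/k}$ unit intervals. Corollary 3.3 therefore allows $|S_2|=O(\gamma L)$.

Apply Lemma 3.4 to both $y$ and $x^*$. It shows that $y-x^*$ is within $4H$ of a $4k$-term sum with frequencies in $\mathcal L$. That sum is at most $2+4H$ on $S_2$. Hence
$$\|y-x^*\|\le A^{\gamma/2}(2+4H)+4H\le10A^{1-\gamma/2}\le A.\qquad\square$$

## 4. Conclusion

At high signal-to-noise ratio, deterministic sparse Fourier recovery has leading constant $2k-1$ without adaptivity and $k$ with it. Neither a grid nor a frequency gap changes these constants.

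Three questions are left open here. Can explicit sample times and a fast decoder attain the constants? Can the additive $O(s^4)$ in Corollary 3.3 be reduced to $O(s)$? What is the exact randomized constant for odd $k$?

# Appendix

**Roadmap.** Appendix A proves Theorem 3.2. Appendix B proves Lemma 3.4. Appendix C gives the randomized bounds used for comparison.

## A. The Discrete Turán–Nazarov Inequality

Sections A.1 and A.2 define ranks and elimination steps. Sections A.3 and A.4 bound the cost of a step. Section A.5 iterates the steps, Section A.6 handles nearly equal frequencies, and Section A.7 concludes.

Fix an integer $n\ge2$ and $0<\epsilon\le1/10$. Put
$$Q:=\lceil20n^2/\epsilon\rceil,\qquad\Delta:=(nQ)^{2n}.$$

### A.1. Rank

**Definition A.1.** Let $\mathbf f\in\mathbb R^I$ with $|I|\le n$. A *short relation* is a vector $\lambda\in\mathbb Z^I$ with $\|\lambda\|_\infty\le Q$ and $|\langle\lambda,\mathbf f\rangle|<1$. Let $V(\mathbf f)$ be the orthogonal complement of all short relations. The *rank* of $\mathbf f$ is $\dim V(\mathbf f)$.

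Thus $V(\mathbf f)=\ker\Lambda$ for a *relation matrix* $\Lambda$ whose $n$ rows are short relations, possibly zero. For given $I$, there are at most $(2Q+1)^{n^2}$ such matrices.

**Lemma A.2** (Rigidity). *Suppose that:*

- *$\Lambda$ is a relation matrix, $J\subseteq I$ and $a\in I$;*
- *every $\ell\in\ker\Lambda$ that vanishes on $J$ has $\ell_a=0$;*
- *$u\in\mathbb R^I$ satisfies $\|\Lambda u\|_\infty\le2$ and $\|u_J\|_\infty\le2$.*

*Then $|u_a|\le\Delta$.*

*Proof.* The $a$-th unit vector lies in the span of the rows of $\Lambda$ and the unit vectors indexed by $J$. Expand it in a linearly independent subfamily. These vectors are integral, so Cramer's rule bounds each coefficient by $(nQ)^n$. Pairing with $u$ gives $|u_a|\le2n(nQ)^n\le\Delta$. $\square$

### A.2. Elimination steps

Let $I=I_0\sqcup\dots\sqcup I_q$, where $1\le q\le n$ and blocks may be empty. Define
$$V_i:=\{\ell\in V(\mathbf f):\ell=0\text{ on }I_0\cup\dots\cup I_{i-1}\},\qquad r_i:=\dim V_i-\dim V_{i+1}.$$
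The rank of $\mathbf f$ equals $r_0+\dots+r_q$. Theorem 3.2 needs only $q=1$; Appendix B uses larger $q$.

**Definition A.3** (Step). A *step* consists of $\mathbf f$, the partition, and the following data for each $1\le i\le q$:

- a polynomial $P_i(\theta)=\sum_{a\in I_0\cup I_i}c_{i,a}e(\theta_a)$ with $\sum_a|c_{i,a}|\le1$;
- a *multiplier* $w_{i,a}=b_i+\ell_{i,a}$, where $b_i\in\mathbb Q$, $\ell_i\in V_i\cap\mathbb Q^I$, and $|w_{i,a}|\le1$ on $I_0\cup I_i$.

Let $P_i'$ have coefficients $w_{i,a}c_{i,a}$, and put
$$\Psi(\theta):=\prod_{i=1}^q\frac{|P_i'(\theta)|+\epsilon}{|P_i(\theta)|+\epsilon}.$$

The *items* of $P_i$ are the indices in $I_i$, together with one *base item* standing for all of $I_0$. The multiplier *kills* $a\in I_i$ if $w_{i,a}=0$, and kills the base item if $b_i=0$.

**Lemma A.4** (Elimination). *For every $P_i$ and every seminorm $\|\cdot\|_*$ on coefficient vectors, some multiplier kills at least $r_i$ items and satisfies $\|P_i'\|_*\ge\|P_i\|_*/(r_i+1)$.*

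*Proof.* Let $r=r_i$. Choose rational $\ell^1,\dots,\ell^r\in V_i$ with linearly independent restrictions to $I_i$. Place item $a\in I_i$ at $(\ell^1_a,\dots,\ell^r_a)$ and the base item at $0$. These points affinely span $\mathbb R^r$.

Choose a simplex of maximum volume among them. Its $r+1$ barycentric coordinates are rational affine functions. Each has modulus at most $1$ at every item, since otherwise replacing a vertex would increase the volume. Each is therefore a multiplier, and it kills $r$ vertices.

The coordinates sum to $1$, so the $r+1$ resulting polynomials sum to $P_i$. The triangle inequality finishes the proof. $\square$

### A.3. The expected cost of a step

The first lemma is a form of the logarithmic derivative estimate used by Nazarov (1993). We prove it by the classical argument for Kolmogorov's inequality.

**Lemma A.5.** *Let $w_a\in[-1,1]\cap D^{-1}\mathbb Z$ for an integer $D\ge1$, and let $\sum|c_a|\le1$. Put $\phi(\tau)=\sum c_ae(w_a\tau)$ and $\psi(\tau)=\sum w_ac_ae(w_a\tau)$. For $\tau$ uniform in $[0,D]$,*
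$$\mathbb E\,\frac{|\psi|+\epsilon}{|\phi|+\epsilon}\le7\log(1/\epsilon).$$

*Proof.* If $\phi\equiv0$, then $\psi\equiv0$ and the claim holds. Otherwise put $z=e(\tau/D)$. Then $z^D\phi$ is a polynomial of degree $d\le2D$. Summing over its roots $\zeta$,
$$\frac\psi\phi=\frac d{2D}-1+\frac1{2D}\sum_\zeta\frac{z+\zeta}{z-\zeta}.$$
On $|z|=1$ this gives $|\psi/\phi|\le1+|G_1|+|G_2|$, where
$$G_1(z):=\frac1{2D}\sum_{|\zeta|\ge1}\frac{\zeta+z}{\zeta-z},\qquad G_2(z):=\frac1{2D}\sum_{|\zeta|<1}\frac{1+\bar\zeta z}{1-\bar\zeta z}.$$

Each $G_b$ is either zero or analytic with positive real part in the disc, and $G_b(0)\in[0,1]$. For $0<\alpha<1$,
$$\operatorname{Re}G_b^\alpha\ge\cos(\pi\alpha/2)|G_b|^\alpha\ge(1-\alpha)|G_b|^\alpha.$$
The mean value property and Fatou's lemma give $\mathbb E|G_b|^\alpha\le1/(1-\alpha)$.

Take $1-\alpha=1/\log(1/\epsilon)$, so that $\min\{1/\epsilon,u\}\le3u^\alpha$ for $u\ge0$. Since $|\psi|\le1$,
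$$\frac{|\psi|+\epsilon}{|\phi|+\epsilon}\le1+\min\{1/\epsilon,|\psi/\phi|\}\le2+3|G_1|^\alpha+3|G_2|^\alpha.$$
Taking expectations proves the lemma. $\square$

**Lemma A.6.** *Every step satisfies $\int_0^1\Psi(t\mathbf f)\,\mathrm dt\le12(7\log(1/\epsilon))^q$.*

*Proof.* **Averaging along $V(\mathbf f)$.** Let $D$ be a common denominator of all $b_i$ and $\ell_i$. Let $u=\sum_i\tau_i\ell_i$ with independent uniform $\tau_i\in[0,D]$. The $i$-th factor of $\Psi(\theta+u)$ depends only on $\tau_1,\dots,\tau_i$. As a function of $\tau_i$ it has the form in Lemma A.5, because multiplication by $e(b_i\tau_i)$ preserves moduli. Integrating in the order $\tau_q,\dots,\tau_1$ gives
$$\mathbb E_u\Psi(\theta+u)\le(7\log(1/\epsilon))^q\quad\text{for every }\theta.\tag{2}$$

**Smoothing.** Put $\beta=\epsilon/(20n)$. Moving $\theta$ by at most $\beta$ in each coordinate changes $\log\Psi$ by at most $4\pi n\beta/\epsilon<\log2$.

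Let $\widetilde\Psi$ be the convolution of $\Psi$ with the degree-$Q$ Fejér kernel in each variable. The product kernel has mass at most $n/(2Q\beta)\le1/2$ outside $[-\beta,\beta]^I$. Hence $\Psi\le4\widetilde\Psi$. Also, $\widetilde\Psi$ satisfies (2).

**Passing to time.** Let
$$\chi(t):=3\left(\frac{\sin\pi(t-1/2)}{\pi(t-1/2)}\right)^2,\qquad Z(u):=\int_{\mathbb R}\chi(t)\widetilde\Psi(t\mathbf f+u)\,\mathrm dt.$$
We have $\chi\ge1$ on $[0,1]$, $\int\chi=3$, and $\widehat\chi(\xi)=0$ for $|\xi|\ge1$. In the Fourier expansion of $\widetilde\Psi$, only short relations therefore contribute to $Z$. So $Z$ is constant on $V(\mathbf f)$, and
$$\int_0^1\Psi(t\mathbf f)\,\mathrm dt\le4Z(0)=4\,\mathbb E_uZ(u)\le12(7\log(1/\epsilon))^q,$$
where the last step uses (2) for $\widetilde\Psi$. $\square$

### A.4. One sample set for all steps

Let $\Omega\subset\mathbb R$ be covered by $U$ unit intervals. Put
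$$\kappa:=C\log(1/\epsilon),\qquad W:=(n/\epsilon)^{Cn^2},\qquad\Gamma:=UW(n\kappa)^m.$$

**Lemma A.7.** *With probability at least $0.99$, independent uniform $t_1,\dots,t_m\in[0,1]$ have both properties below. We then call them* good.

- *Part 1. Every step with $\mathbf f\in\Omega^I$ of rank $r$ satisfies $\prod_j\Psi(t_j\mathbf f)\le U^rW\kappa^{qm}$.*
- *Part 2. For $2\le s\le n$, every $s$-term sum with $\sum|c_a|\le1$ and frequencies in $[-\Delta,\Delta]$ satisfies*
$$\prod_j\frac{\|x\|+\epsilon}{|x(t_j)|+\epsilon}\le(W\kappa^m)^{s-1}.$$

*Proof.* **Proof of Part 1.** Take $I=\{1,\dots,|I|\}$. Put two steps in the same class if they have the same partition and rank, their frequency vectors lie in one grid cube of side $\epsilon/20$, and corresponding coefficients of all $P_i,P_i'$ lie in one grid square of side $\epsilon/(4n)$.

Within a class, each $P_i(t\mathbf f)$ and $P_i'(t\mathbf f)$ varies by at most $\epsilon$ for $t\in[0,1]$. Thus $\Psi(t\mathbf f)$ varies by a factor of at most $4^q$.

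To count cubes for rank $r$, first fix a relation matrix $\Lambda$. Choose $r$ coordinates on which projection from $\ker\Lambda$ is injective. Fix the unit intervals containing those coordinates of $\mathbf f$, in at most $U^r$ ways. By Lemma A.2, any two remaining vectors differ by at most $\Delta$ in each coordinate. They meet at most $(40\Delta/\epsilon)^n$ cubes.

There are at most $2n^2$ coefficients. Hence the number of classes of rank $r$ is at most $U^r(n/\epsilon)^{O(n^2)}$.

Choose one step from each class. By Lemma A.6, independence and Markov's inequality, its product exceeds $U^rW(84\log(1/\epsilon))^{qm}$ with probability at most $1/(U^rW)$. For large $C$, a union bound proves Part 1 with failure probability at most $0.005$.

**Proof of Part 2.** Let
$$Y(t):=\left(\frac{\|x\|+\epsilon}{|x(t)|+\epsilon}\right)^{1/(s-1)}\le2/\epsilon.$$
For $y\ge1$, Fact 2.2 gives $\Pr[Y>y]\le c_0/y$. Therefore $\mathbb EY\le1+c_0\log(2/\epsilon)$.

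The same cubes and squares divide these sums into $(n/\epsilon)^{O(n^2)}$ classes. Within a class, $Y$ varies by a factor of at most $4$. Markov's inequality and a union bound apply as before. $\square$

### A.5. The product inequality

Call a set $J$ of terms *isolated* if its frequencies are more than $2\Delta$ away from those of all other terms. The set of all terms is isolated.

**Lemma A.8.** *Suppose that:*

- *$t_1,\dots,t_m$ are good;*
- *$x$ has $s\le n$ terms, $\sum|c_a|\le1$, and all differences $f_a-f_{a'}$ lie in $\Omega$;*
- *$J$ is isolated.*

*Then*
$$\prod_{j=1}^m\frac{\|x_J\|}{|x(t_j)|+\epsilon}\le\Gamma^{s-1}.$$

*Proof.* We induct on $s$. For $s=1$, every factor is at most $1$.

For $s\ge2$, multiply $x$ by $e(-f_at)$ for some term $a$. This changes no modulus and makes $f_a=0$. Take $q=1$, $I_0=\{a\}$, and let $I_1$ contain the other terms. The $a$-th unit vector is a short relation, so $r_0=0$.

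If $r_1=0$, Lemma A.2 places all frequencies in $[-\Delta,\Delta]$. Then $J$ is empty or contains every term, and Part 2 of Lemma A.7 applies.

If $r_1\ge1$, apply Lemma A.4 with the seminorm $\|x_J\|$. After deleting killed terms, we obtain $x'$ with at most $s-r_1$ terms and $\|x'_J\|\ge\|x_J\|/n$. Hence
$$\prod_j\frac{\|x_J\|}{|x(t_j)|+\epsilon}\le n^m\prod_j\frac{\|x'_J\|}{|x'(t_j)|+\epsilon}\prod_j\Psi(t_j\mathbf f)\le n^m\,\Gamma^{s-r_1-1}\,U^{r_1}W\kappa^m\le\Gamma^{s-1}.$$
The second step uses induction and Part 1 of Lemma A.7. The last uses $r_1\ge1$. $\square$

### A.6. Bounding the coefficients

Off the grid, the coefficients can be arbitrarily larger than $\|x\|$. As in Chen et al. (2016), we remove this problem by separating the frequencies slightly.

**Lemma A.9.** *Let $x$ be an $s$-term sum with distinct frequencies, and let $0<\delta\le1/2$. There is a sum $\tilde x=\sum\tilde c_ae(\tilde f_at)$ on the same index set with*
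$$|\tilde f_a-f_a|\le\tfrac14,\qquad\|\tilde x-x\|\le\delta\|x\|,\qquad\sum|\tilde c_a|\le(7s^3/\delta)^s\|x\|.$$

*Proof.* Suppose that $f$ is a frequency of $x$ and $f'$ is not. Direct integration shows that
$$x(t)+2\pi\mathbf i(f'-f)\int_0^te(f'(t-u))x(u)\,\mathrm du$$
is a sum with the same frequencies, except that $f'$ replaces $f$. It differs from $x$ by at most $2\pi|f'-f|\,\|x\|$.

Sort the frequencies increasingly and let $\zeta=\delta/(4\pi s^2)$. Starting with the largest, replace $f_a$ by $\tilde f_a=f_a+a\zeta$. The total relative error is at most $(1+2\pi s\zeta)^s-1\le\delta$. The new frequencies are $\zeta$-separated.

Fix $a$. For $b\ne a$, put $h_b=\min\{1/s,\,1/(2|\tilde f_a-\tilde f_b|)\}$. The operator $y(t)\mapsto y(t+h_b)-e(\tilde f_bh_b)y(t)$ removes term $b$ and multiplies term $a$ by a number of modulus at least $4\zeta/s$.

Apply all these operators and evaluate at $0$. Only values on $[0,1]$ occur, so $|\tilde c_a|\le(s/(2\zeta))^{s-1}\|\tilde x\|$. Summing over $a$ proves the last bound. $\square$

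### A.7. Putting it all together

*Proof of Theorem 3.2.* Take $n=s$, $R=(7s^3B)^s$ and $\epsilon=2/(BR)$. Let $\Omega$ be the $1/2$-neighborhood of $\mathcal K-\mathcal K$, which is covered by $2U$ unit intervals. Assume that the points are good.

Suppose that $\|x\|=1$ and $\max_j|x(t_j)|<1/B$. Apply Lemma A.9 with $\delta=1/B$. Then $\tilde x/R$ has coefficient $\ell_1$ norm at most $1$, norm at least $1/(2R)$, and values at most $\epsilon$ at the $t_j$. Lemma A.8 gives
$$(B/8)^m\le\big(2UW(s\kappa)^m\big)^{s-1}.$$
The hypothesis forces $B\ge s$, so $\kappa=O(s\log B)$ and $\log W=O(s^3\log B)$. Taking logarithms contradicts the hypothesis when its constant is large enough. $\square$

## B. Localization

This section proves Lemma 3.4. Section B.1 fixes the samples, Section B.2 constructs $\mathcal L$ greedily, and Section B.3 shows that the construction stops.

### B.1. Parameters

Put
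$$m=\lceil(1+6\gamma)kL\rceil,\quad q=\lceil k/\gamma\rceil,\quad n=(2q+1)k,\quad R=2A^2(112k^3A^2)^{2k},\quad\epsilon=3/R.$$
Let $\Omega=[-2N-1,2N+1]$, so that $U\le5N$. By Lemma A.7 and Corollary 3.3, some $S_1=\{t_1,\dots,t_m\}$ is both good and $A^2$-norming for $2k$-term sums with frequencies in $[-N,N]$.

Fix $y_0$. Call a $k$-sparse $y$ a *candidate* if $|y-y_0|\le2$ on $S_1$. Every candidate has $\|y-y_0\|\le2A^2$. Lemma A.9 with $\delta=1/(2A^2)$ gives a $2k$-term sum $d_y$ with coefficient $\ell_1$ norm at most $R$ and
$$\|d_y-(y-y_0)\|\le1,\qquad\max_{S_1}|d_y|\le3.$$
A term of $d_y$ is *old* if it comes from a frequency of $y_0$, and *new* otherwise. There are at most $k$ of each kind.

### B.2. The greedy construction

Let $\mathbf b$ be a list of fewer than $n$ reals. Say that $f$ is *tied to $\mathbf b$* if $(\mathbf b,f)$ extends to a vector $\mathbf f$ of length at most $n$ with this property: every $\ell\in V(\mathbf f)$ that vanishes at the positions of $\mathbf b$ also vanishes at the position of $f$.

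For a fixed length and relation matrix, Lemma A.2 confines $f$ to a set of diameter $\Delta$. Let $\mathcal L(\mathbf b)$ be the $4k\Delta$-neighborhood of all tied numbers. It is covered by $(n/\epsilon)^{O(n^2)}\le N^{\gamma^2/k}$ unit intervals, by (1).

For $i=1,\dots,q$, do the following.

1. Let $\mathbf b_i$ list the frequencies of $y_0$ and the new frequencies of $d_{y_1},\dots,d_{y_{i-1}}$.
2. For each candidate $y$, join two terms of $d_y$ when their frequencies are within $2\Delta$. Let $J(y)$ be the union of the components containing no frequency tied to $\mathbf b_i$.
3. If $\|(d_y)_{J(y)}\|\le H$ for all candidates, stop with $\mathcal L=\mathcal L(\mathbf b_i)$. Otherwise choose a violating $y_i$ and put $J_i=J(y_i)$.

Terms outside $J(y)$ have frequencies in $\mathcal L(\mathbf b_i)$. So if the construction stops, Lemma 3.4 holds with error $H+1\le2H$.

Each $J_i$ is isolated. An old frequency is within $1/4$ of a frequency of $y_0$, and these two form a short relation. Old frequencies are therefore tied, and $J_i$ contains only new terms.

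### B.3. Simultaneous elimination

Suppose that the construction selects all of $y_1,\dots,y_q$. Put $d_i=d_{y_i}/R$. Form a frequency vector $\mathbf f$ with the following blocks:

- $I_0$ lists the frequencies of $y_0$ and all old terms of $d_1,\dots,d_q$;
- $I_i$ lists the new terms of $d_i$.

We repeatedly modify the $d_i$ and track
$$\Pi_i:=\prod_j\frac{\|(d_i)_{J_i}\|}{|d_i(t_j)|+\epsilon}.$$
Initially $\Pi_i\ge(H/6)^m$, and every $i$ is *active*.

In each round, restrict $\mathbf f$ to $I_0$ and the surviving indices of the active blocks, kept in their original order. Apply Lemma A.4 to each active $d_i$ with the seminorm $\|(d_i)_{J_i}\|$. Together these multipliers form one step. Replace each $d_i$ by $d_i'$ and delete its killed indices from $I_i$. If its base item is killed, discard its old terms and declare $i$ inactive. The block $I_0$ itself is kept throughout.

**Claim B.1.** *In every round, $r_0\le k$, and $r_i\ge1$ for each active $i$.*

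*Proof.* Every vector in $V$ has the same entry at an old term as at the corresponding frequency of $y_0$. This gives $r_0\le k$.

The seminorm of $d_i$ stays positive, so some $a\in J_i$ survives. Its frequency is not tied to $\mathbf b_i$. For the original full vector $\mathbf f$, some $\ell\in V(\mathbf f)$ therefore vanishes on $\mathbf b_i$ and has $\ell_a\ne0$. By the preceding paragraph, it vanishes on all of $I_0\cup\dots\cup I_{i-1}$.

A short relation of the current subvector extends by zeros to a short relation of $\mathbf f$. The restriction of $\ell$ thus lies in the current $V_i\setminus V_{i+1}$. $\square$

Each $d_i$ starts with at most $k+1$ items, loses at least one per round, and has at least two while active. Hence there are at most $k$ rounds.

In a round with $q'$ active blocks, the product $\prod_i\Pi_i$ decreases by a factor of at most
$$n^{q'm}\cdot U^{r_0+\sum r_i}\,W\kappa^{q'm}\le U^k\,\Gamma^{\sum r_i},$$
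where the sums run over active $i\ge1$. The left side comes from Lemma A.4 and Part 1 of Lemma A.7. The inequality uses Claim B.1.

Let $\rho_i$ be the sum of $r_i$ over the rounds in which $i$ is active. At the end, $d_i$ has at most $k+1-\rho_i$ terms. Lemma A.8 then gives $\Pi_i\le\Gamma^{k-\rho_i}$. Combining these bounds,
$$(H/6)^{qm}\le U^{k^2}\Gamma^{qk}.$$
Taking logarithms and dividing by $q$,
$$m\big(\log(H/6)-k\log(n\kappa)\big)\le(k+k^2/q)\log U+k\log W.$$

Here $\kappa=O(k\log A)$ and $\log W\le\operatorname{poly}(k/\gamma)\log A$. By (1), the left side is at least $m(1-2\gamma)\log A$, and the right side is at most $(1+2\gamma)k\log N$. Thus $m<(1+5\gamma)kL$, a contradiction. This proves Lemma 3.4. $\square$

## C. The Randomized Baseline

This section is not needed for Theorem 3.5. The lower bound is the usual information count; compare Hassanieh et al. (2012).

**Proposition C.1.** *On the grid, under (1), $(1-\gamma)kL/2\le m_{\rm rand}\le(1+\gamma)\lceil k/2\rceil L$.*

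*Proof.* **Proof of the lower bound.** Choose a uniformly random set of $k$ frequencies, each with amplitude $3A$. Let the noise round every value to a nearest Gaussian integer. Each sample has at most $(8kA)^2$ possible answers, and each output is correct for at most one frequency set. Success probability $2/3$ therefore requires $(8kA)^{2m}\ge\frac23(N/k)^k$.

**Samples and decoder.** Put
$$p=\lceil k/2\rceil,\quad K=2p,\quad b=\lfloor A^{1-2\gamma}\rfloor,\quad D=\lceil\log_b(3N)\rceil,\quad\gamma'=\frac{\gamma^2}{4k},\quad\delta=K^{-100p/\gamma'}.$$
Draw independent uniform $\sigma_1,\dots,\sigma_p\in[0,1]$. Sample at $t_{lj}=b^{-l}+\sigma_j\bmod1$ for $1\le l\le D$ and $1\le j\le p$. Also sample two independent uniform sets $S_0,S_2$, each of size $\lceil C\gamma L\rceil$. The total is $(1+O(\gamma))pL$.

Represent a signal as $y=\sum_{i=1}^K\rho_iu_ie(f_it)$, with distinct integers $f_i\in[-N,N]$, $\rho_i\ge0$ and $|u_i|=1$. Let $M_l$ be the real $K\times K$ matrix of
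$$z\in\mathbb R^K\ \mapsto\ \Big(\sum_iz_iu_ie(f_it_{lj})\Big)_{j\le p}\in\mathbb C^p.$$
Call $l$ *bad* if $|\det M_l|<\delta$. Call the representation *regular* if at most $\gamma'D$ values of $l$ are bad. The decoder returns any consistent $k$-sparse signal with a regular representation.

**Regularity of $x^*$.** Fix a representation of $x^*$. For each $l$, the times $t_{l1},\dots,t_{lp}$ are independent and uniform. Replacing real and imaginary rows by the complex rows and their conjugates multiplies $|\det M_l|$ by $2^p$.

In the new determinant, the highest power of $e(t_{l1})$ comes only from the largest and smallest frequencies. Its coefficient is a unimodular multiple of the analogous determinant on the other $K-2$ frequencies. Jensen's formula and induction give $\mathbb E\log|\det M_l|\ge-p\log2$.

Hadamard's inequality gives $|\det M_l|\le p^p$. Markov's inequality for $\log(p^p/|\det M_l|)$ shows that $l$ is bad with probability at most $\gamma'/100$. So the representation is regular with probability at least $0.99$.

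**Counting frequencies.** Let $H=A^{1-\gamma}$ and $R=2A^{k/\gamma}$. Consider regular $y$ with $\|y-x^*\|\le R$ and $|y-x^*|\le2$ at every $t_{lj}$. Let $\mathcal L$ collect their frequencies $f_{i^*}$ with $\rho_{i^*}\ge H$.

Put $\mu=\delta K^{-K}$ and $\beta=\mu/(2\pi K)$. Using fixed partitions, label each pair $(y,i^*)$ by:

- the index $i^*$ and the set of bad $l$;
- an interval of length at most $\beta$ containing $f_ib^{-l}\bmod1$, for all $i,l$;
- an interval of length $1/(2b)$ containing $f_{i^*}b^{-l}\bmod1$, for each bad $l$;
- a square of side $1/2$ containing $a_{ij}:=\rho_iu_ie(f_i\sigma_j)$, for all $i,j$.

Each $a_{ij}$ lies in one of $k+1$ discs of radius $R$ determined by $x^*$ and $\sigma_j$. The logarithm of the number of labels is thus at most
$$\operatorname{poly}(k/\gamma)(L+\log A)+\gamma'D\log(2b)\le(\gamma^2/k)\log N.$$

We show that the label determines $f_{i^*}$. Suppose that $y,y'$ share a label and that $l$ is not bad. Let $\xi_i\in[-\beta,\beta]$ represent $(f_i'-f_i)b^{-l}$ modulo $1$, and put $z_i=\rho_i\xi_i$. Comparing values at $t_{lj}$ gives
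$$\Big|\sum_ia_{ij}e(f_ib^{-l})\big(e(\xi_i)-1\big)\Big|\le K+4.$$
Since $M_l$ has operator norm at most $K$, its least singular value is at least $\mu$. Using $|e(\xi)-1-2\pi\mathbf i\xi|\le2\pi^2\xi^2$,
$$\mu\|z\|_2\le\sqrt p\Big(\frac{K+4}{2\pi}+\pi\beta\|z\|_1\Big)\le K^2+\frac\mu2\|z\|_2.$$
Hence $|\xi_{i^*}|\le2K^2/(\mu H)<1/b$, by (1). For bad $l$, the label gives the same bound directly.

So $(f'_{i^*}-f_{i^*})b^{-l}$ is at distance less than $1/b$ from $\mathbb Z$ for every $l\le D$. By induction on $l$, $b^l$ divides $f'_{i^*}-f_{i^*}$. Since $b^D>2N$, the two frequencies agree. Therefore $|\mathcal L|\le N^{\gamma^2/k}$.

**Proof of correctness.** The set $\mathcal L$ is independent of $S_2$. By Corollary 3.3 and the regularity bound, the following hold together with probability at least $0.97$:

- $x^*$ has a regular representation;
- $S_0$ is $A^{k/\gamma}$-norming for differences of $k$-sparse signals;
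- $S_2$ is $A^{\gamma/2}$-norming for $2k$-term sums with frequencies in $\mathcal L$.

Then the output $y$ exists and satisfies $\|y-x^*\|\le R$. All tones of $y$ and $x^*$ with amplitude at least $H$ lie in $\mathcal L$. Consequently
$$\|y-x^*\|\le A^{\gamma/2}(2+2kH)+2kH\le A.\qquad\square$$
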